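# Updating Beliefs with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Fraassen showed that symmetry forces a single probability measure to be updated by conditioning. Grove and Halpern showed that the argument fails for sets of measures, even if the order of the evidence is required not to matter. Both results start from a chosen model of uncertainty. Here we choose none: a belief state on $n$ worlds is a point of an arbitrary manifold, of dimension $d(n)$. Assuming symmetry, order independence, and conditions of refinability, observability, and analyticity, we prove a dichotomy. Either $d(n)\ge n^2/2-O(n)$, or $d(n)$ is eventually linear and, near every state in a dense open set, beliefs are an encoding of a fixed finite number of signed measures that are updated by conditioning. The coefficient $1/2$ is sharp. Thus additivity, the use of several measures, and conditioning are all derived together. The least possible unbounded size is $n-1$, and it singles out signed probability. For real-valued, monotone degrees of belief, this gives a version of Cox's theorem in which no functional equation is assumed.

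## 1 INTRODUCTION

An argument for an update rule normally begins by fixing a model of uncertainty. The agent is given a probability measure, or a set of measures, or a belief function, and we ask how that object should respond to evidence. But those who doubt conditioning often doubt the model too. Is there an argument for conditioning that does not depend on the model?

The symmetry argument of van Fraassen [1987] looks like a candidate, since its postulates hardly mention probability. It asks that the evidence be believed after the update, and that the update not depend on how finely the worlds are described. For a single measure, this forces conditioning. Grove and Halpern [1998] found that the conclusion is lost for sets of measures. It is still lost if we add that the order of the evidence is irrelevant and that evidence already believed changes nothing. They recovered conditioning with three more postulates, which refer to the individual measures in the set, and they regarded the resulting list as much less compelling.

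We show that their first four postulates have a consequence that does hold across models, provided that beliefs can be stored compactly. An example suggests what it should be.

**Example 1.1:** Let $\mu$ be a strictly positive measure of total mass less than 1, and let the agent's beliefs be the set $X_\mu$ of all probability measures that dominate $\mu$. On learning $B$, she moves to the set of all probability measures on $B$ that dominate the restriction of $\mu$. This rule satisfies the four postulates. It differs from conditioning each member of $X_\mu$: the new lower probability of $A\subsetneq B$ is $\mu(A)$, whereas conditioning gives $\mu(A)/(1-\mu(\overline B))$. However, write $\mu=\lambda\Pr$. The update replaces $\Pr$ by $\Pr(\cdot|B)$ and $\lambda$ by $\lambda\Pr(B)$. So the agent is conditioning after all, on the measure that she uses to store her beliefs. ∎

Our main theorem says that this is unavoidable. Let the agent store her beliefs about $n$ worlds in $d(n)$ real parameters, which need have no probabilistic meaning. Under the four postulates and three conditions stated in Section 3, there are only two possibilities. She may use essentially one parameter for each *pair* of worlds, or more. Otherwise there is a $k$ such that, after a local change of coordinates, her state consists of $k$ signed measures and some constants that no evidence affects. The measures are taken modulo a family of linear transformations, of which normalization is the familiar case, and they are updated by conditioning.

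In particular, a representation that grows at all needs at least $n-1$ parameters for large $n$. If it achieves this bound, then a signed probability measure can be read off from the way its states change, and that measure is updated by conditioning.

Several lines of research are related to ours.

- Cox [1946] derives probability by assuming that the degree of belief in a compound proposition is a function of the degrees of belief in its parts; see also [Aczél 1966]. Halpern [1999] discusses the richness assumptions that this requires. Arnborg and Sjödin [2003] allow partially ordered degrees and arrive at sets of extended probability measures, still postulating the combining functions. Surace [2026] obtains additive, not necessarily positive, representations from consistency principles for a numerical valuation. We assume more smoothness than these authors. In return, both the existence of combining functions and the number of measures are derived.

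- Hardy [2001] uses minimality of a parameter count as an axiom for quantum theory. His states are lists of probabilities from the outset.

- Our calculi are a variant of the $\Gamma$-spaces of Segal [1974], and Proposition 4.5 is a relative, infinitesimal form of his product condition. Recovering a commutative group from dimension data is the theme of group configuration theorems [Hrushovski 1986; Chernikov, Peterzil, and Starchenko 2024]. Rovinsky [2022] studies fields with an action of the infinite symmetric group. His setting has analogues of our device of fixing finitely many reference points and of our quotient by a diagonal action, but it has no operation of merging worlds. Our proofs do not use these results.

Section 2 defines belief calculi and gives examples. Section 3 states the postulates. Section 4 states the results and presents the main steps of the proof, and Section 5 discusses their limits. The remaining proofs are in the appendix.

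## 2 BELIEF CALCULI

A *space* is a nonempty finite set of worlds. A *belief calculus* $S$ provides a nonempty set $S(W)$ of *states* for each space $W$, together with two operations.

First, each surjection $f:W\to W'$, viewed as a shift to a coarser representation, gives a map $f_*:S(W)\to S(W')$. We require that $\mathrm{id}_*=\mathrm{id}$ and $(f'f)_*=f'_*f_*$. Second, each $s\in S(W)$ and nonempty $B\subseteq W$ give an updated state $s|B$. We allow every nonempty event to be learned, so we are considering agents who have not already excluded any world of $W$.

Here are some examples, with the number $d(n)$ of parameters they use on $n\ge2$ worlds.

- $S_{prob}$ consists of the strictly positive probability measures, updated by conditioning. Here $d(n)=n-1$.

- $S^k_{sets}$ consists of lists of $k$ such measures, each updated by conditioning. Here $d(n)=k(n-1)$.

- $S^k_{weighted}$ also gives each measure $\Pr_i$ a positive weight, which is multiplied by $\Pr_i(B)$ when $B$ is learned [Halpern and Leung 2012]. Only ratios of weights matter, so $d(n)=kn-1$.

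- $S_{dominate}$ is the calculus of Example 1.1, with $d(n)=n$.

- $S_{pairs}$ consists of the belief functions whose focal sets are exactly the sets of one or two worlds, updated by Dempster's rule [Shafer 1976]. Here $d(n)=\binom{n+1}{2}-1$.

- $S_{signed}$ consists of the signed measures, up to a nonzero factor, under which no two disjoint nonempty events both have measure 0. Updating is restriction, and a one-world space has a single state. Here $d(n)=n-1$.

- $S_{poss}$ consists of the positive possibility measures. Coarsening takes maxima, and updating restricts and rescales. Again $d(n)=n-1$.

## 3 THE POSTULATES

The first four postulates are those of Grove and Halpern, stated without reference to measures.

P1. $s|B\in S(B)$.

P2. $(f_*s)|B=(f_B)_*(s|f^{-1}(B))$, where $f_B:f^{-1}(B)\to B$ is the restriction of $f$.

P3. $(s|B)|C=s|C$ if $C\subseteq B$.

P4. $s|W=s$ if $s\in S(W)$.

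P1 and P2 are van Fraassen's requirements. P3 says that only the total evidence matters, and P4 says that learning nothing has no effect.

It is convenient to combine the two operations. A *question* about $W$ is a list $\pi=(A_1,\dots,A_j)$ of $j\ge1$ disjoint nonempty events, called its *cells*. The *answer* $s_\pi$ is the state on $[j]=\{1,\dots,j\}$ obtained by updating on $\bigcup_i A_i$ and then mapping $A_i$ to $i$. If $\rho$ is a question about $[j]$, let $\pi\rho$ be the question that results from substituting $A_i$ for $i$. By P2 and P3,

$$(s_\pi)_\rho=s_{\pi\rho}.\tag{1}$$

We identify $W$ with the question that lists its worlds separately.

So far a state could be any object at all. We need three conditions to make a parameter count meaningful.

Q1. Every answer map $s\mapsto s_\pi$ is onto.

That is, any state can arise from a state on a richer space.

Q2. There is an $m$ such that any two distinct states on the same space give different answers to some question with at most $m$ cells.

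This holds with $m=2$ whenever a state is determined by its conditional degrees of belief, whether these are numbers, intervals, or anything else.

Q3. Each $S(W)$ is a connected real-analytic submanifold of a Euclidean space, the answer maps are analytic, and all these sets and maps are tame.

*Tame* means definable in one fixed o-minimal expansion of the real field. This covers everything defined by first-order formulas involving real constants, arithmetic, inequalities, $\exp$, and $\log$ [Wilkie 1996]. We use only that tameness is preserved by first-order definitions, and that a tame set has finitely many connected components [van den Dries 1998]. The *size* of $S$ is the function $d(n)=\dim S([n])$.

All the examples satisfy these seven postulates, except that $S_{poss}$ is not analytic. ($S_{signed}(W)$ is connected because it is a projective space with finitely many subspaces of codimension 2 removed.)

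We now say what it means for a calculus to be conditioning in disguise. If $\mu$ is an $\mathbb R^k$-valued measure on $W$, write $\mu(\pi)=(\mu(A_1),\dots,\mu(A_j))$. A $k\times k$ matrix acts on such a list entry by entry. Recall that a *submersion* is a map whose derivative is everywhere onto.

**Definition 3.1:** A *Bayesian model of type $(k,q,g)$* at $s\in S(W)$, with threshold $n_0$, consists of

- an open set $\Theta\subseteq\mathbb R^q$ and an open set $M$ of $\mathbb R^k$-valued measures on $W$;
- a $g$-dimensional Lie algebra $\mathfrak g_\theta$ of $k\times k$ matrices for each $\theta\in\Theta$; and
- an analytic submersion $\Phi_\pi:\Theta\times\{\mu(\pi):\mu\in M\}\to S([j])$ for each question $\pi$ about $W$, where $j$ is its number of cells.

We require that $s$ be in the image of $\Phi_W$ and that

$$\Phi_W(\theta,\mu)_\pi=\Phi_\pi(\theta,\mu(\pi))\tag{2}$$

for all $\theta$, $\mu$, and $\pi$. If $j\ge n_0$, we also require that the kernel of the derivative of $\Phi_\pi$ at $(\theta,\nu)$ be $\{(0,X\nu):X\in\mathfrak g_\theta\}$. ∎

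Equation (2) says that coarsening adds up the values of $\mu$, updating restricts $\mu$, and neither affects $\theta$. Restriction is conditioning before normalization. The last requirement says that the only redundancy in the description is a linear change applied to all worlds alike. For $S^k_{sets}$, the algebra $\mathfrak g_\theta$ consists of the diagonal matrices, since each measure is normalized separately. For $S^k_{weighted}$ it consists of the scalars, and for $S_{dominate}$ it is 0.

One more postulate is used only in Theorem 4.3. Write $[A:C]_s$ for the answer to $(A,C)$.

Q4. $S([2])$ is an open interval of reals, and $[A:C]_s$ increases strictly when $A$ is enlarged. As a function of $s$, it has no critical points, and its level sets are connected.

For $S_{prob}$, Q4 holds with $[A:C]=\Pr(A|A\cup C)$.

## 4 THE MAIN THEOREM

Throughout, $S$ satisfies P1–P4 and Q1–Q3.

**Theorem 4.1:** *Exactly one of the following holds.*

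*(a) There is a $p$ such that $d(n)\ge\binom{n-p}{2}$ for all $n\ge p$.*

*(b) There are nonnegative integers $k,q,g,n_0$, with $g\le k^2$, such that $d(n)=kn+q-g$ for all $n\ge n_0$. Moreover, for every $W$, each state in a dense open subset of $S(W)$ has a Bayesian model of type $(k,q,g)$ with threshold $n_0$.*

The calculus $S_{pairs}$ shows that the leading coefficient in (a) cannot be increased. At the other extreme, we can identify the smallest calculi.

**Corollary 4.2:** *If $d$ is unbounded, then $d(n)\ge n-1$ for all large $n$. Suppose that equality holds for infinitely many $n$. Then there is an $n_1$ such that, whenever $|W|\ge n_1$, there is a local analytic diffeomorphism $s\mapsto\Pr_s$ from a dense open subset of $S(W)$ to the signed measures on $W$ of total mass 1. For $s$ in this subset and every question $\pi=(A_1,\dots,A_j)$ with $j\ge n_1$,*

$$\Pr\nolimits_{s_\pi}(i)=\Pr\nolimits_s(A_i)\big/\Pr\nolimits_s(A_1\cup\dots\cup A_j).$$

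With Q4, the signs and the exceptional states disappear.

**Theorem 4.3:** *Suppose that $S$ also satisfies Q4 and that $d(n)=n-1$ for infinitely many $n$. Then there is an analytic function $\varphi:S([2])\to(0,\infty)$ such that every state $s$, on every space, has a unique strictly positive probability measure $\Pr_s$ satisfying*

$$\varphi([A:C]_s)=\Pr\nolimits_s(A)/\Pr\nolimits_s(C)$$

*for all disjoint nonempty $A$ and $C$. Moreover, $\Pr_{s|B}=\Pr_s(\cdot|B)$ and $\Pr_{f_*s}=\Pr_s\circ f^{-1}$.*

These two consequences are proved in the appendix. We turn to the proof of Theorem 4.1, which begins by translating the problem into linear algebra.

For a family $\Pi$ of questions about $W$, the map $s\mapsto(s_\pi)_{\pi\in\Pi}$ has maximal rank outside a closed, nowhere dense set that is locally defined by analytic equations. Call $s$ *generic* if the rank at $s$ is maximal for every $\Pi$. By Q1 and Sard's theorem, each answer map is a submersion somewhere, and hence at all generic states. Thus, under an answer map, the preimage of a dense open set is dense and open, and the image of a dense open set contains a dense open set. We use these facts freely.

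At a generic state, let $E(\pi)$ be the pullback of the cotangent space at $s_\pi$. Intuitively, it is the space of parameters that the question reveals. Its dimension is $d(j)$ if $\pi$ has $j$ cells. Functions are *coordinates for* $\pi$ if their differentials form a basis of $E(\pi)$ throughout a neighborhood.

We write disjoint unions of sets and worlds by juxtaposition, as in $RW$ or $Rab$. Thus $E(Rab)$ refers to the question that lists all these worlds separately. The question $(R;A_1,\dots,A_j)$ has as cells the single worlds of $R$ and the events $A_i$. We need three facts.

F1. If each cell of $\rho$ is a union of cells of $\pi$, then $E(\rho)\subseteq E(\pi)$.

F2. $E(W)$ is spanned by the $E(\pi)$ for questions $\pi$ about $W$ with at most $m$ cells.

F3. The dimension of a sum of spaces $E(\pi)$ is the same at all generic states. It is unchanged if the worlds involved are replaced by disjoint nonempty events of any space. The same holds for inclusions between such sums.

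F1 follows from (1). F2 follows from Q2 and the constant rank theorem. For F3, note that by (1) the new sum is the pullback of the old one under an answer map. This map is a submersion at generic states, and some generic state has a generic answer. Inclusions are covered because $U\subseteq V$ means that $\dim(U+V)=\dim V$. The same argument shows that all answers of a generic state are generic.

From now on, assume that (a) fails. The first step shows that worlds do not interact, once enough reference worlds are available.

**Lemma 4.4:** *For every space $D$, every $j\ge1$, and all sufficiently large $R\supseteq D$,*

$$E(Da_1\dots a_j)\subseteq E(Ra_1)+\dots+E(Ra_j).$$

**Proof:** It suffices to find one such $R$. The case $j=1$ is trivial. Suppose that there is none for $j=2$, and let $W\supseteq D$ have $n$ worlds. For each pair $\{a,b\}\subseteq W-D$, by F3 we can choose $\xi_{ab}\in E(Dab)$ outside $E(W-a)+E(W-b)$. Every other pair omits $a$ or $b$, so its covector lies in this sum. Hence the $\xi_{ab}$ are linearly independent, and (a) holds with $p=|D|$, a contradiction.

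For $j>2$, apply the case of two worlds with $Da_3\dots a_j$ in place of $D$. This gives $D'\supseteq D$ with

$$E(Da_1\dots a_j)\subseteq E(D'a_1a_3\dots a_j)+E(D'a_2a_3\dots a_j).$$

Now use induction. ∎

The reference set in Lemma 4.4 grows with $D$ and $j$. The next result removes this dependence.

**Proposition 4.5:** *There are $k\ge0$ and $r_0\ge1$ such that $d(n)-kn$ is constant for $n\ge r_0$. If $|R|\ge r_0$, then $E(RW)/E(R)$ is the direct sum of the spaces $E(Rw)/E(R)$, $w\in W$, and each of these has dimension $k$.*

**Proof:** See the appendix. ∎

Put $V(A)=E(R;A)/E(R)$. By F1 and F3, $V(A\cup B)\subseteq V(A)\oplus V(B)$ for disjoint $A$ and $B$ outside $R$. So, relative to $R$, each event has $k$ parameters, and those of a union are locally a function of those of its parts. This is the kind of assumption with which Cox begins. Symmetry now shows that each part has full influence on the union.

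**Lemma 4.6:** *If $|R|\ge r_0$, the projection $V(A\cup B)\to V(A)$ is an isomorphism.*

**Proof:** Its rank is $\dim(E(R;A\cup B)+E(R;B))-\dim E(R;B)$, which is independent of $A$ and $B$ by F3. Take three worlds $a,b,c$. The projections of $V(\{a,b,c\})$ to $V(a)$ and $V(b)$ both factor through its projection to $V(\{a,b\})$. All three maps have the same rank, and hence the same kernel. By symmetry, the projection to $V(c)$ has this kernel too. Since $V(\{a,b,c\})\subseteq V(a)\oplus V(b)\oplus V(c)$, the kernel is 0. So the common rank is $k$. ∎

Next we integrate, to obtain measures.

**Proposition 4.7:** *Let $|T|\ge r_0$ and $|W|\ge2$. Near each state in a dense open subset of $S(TW)$ there are analytic functions $t$ and $\mu(w)\in\mathbb R^k$, $w\in W$, with the following properties. The functions $t$ are coordinates for $T$. If $\mu$ is extended additively to events, then $(t,\mu(\pi))$ are coordinates for $(T;\pi)$, for every question $\pi$ about $W$.*

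**Proof:** See the appendix. ∎

Finally, we determine what is lost when the reference worlds are discarded.

**Proposition 4.8:** *There are $g$ and $n_0\ge r_0$ with the following property. Let $|T|=r_0$ and $|W|\ge2n_0$. Near each state in a dense open subset of $S(TW)$, we can choose coordinates as in Proposition 4.7 and $g$-dimensional Lie algebras $\mathfrak g_t$ of $k\times k$ matrices so that the following holds. For every question $\pi$ about $W$ with at least $n_0$ cells, the variations of $\mu(\pi)$ at fixed $t$ that leave $s_\pi$ unchanged to first order form the $g$-dimensional space $\{X\mu(\pi):X\in\mathfrak g_t\}$.*

**Proof:** See the appendix. ∎

**Proof of Theorem 4.1:** Clearly (a) and (b) are incompatible. Suppose that (a) fails, let $n=|W|\ge2n_0$, and use the coordinates of Proposition 4.8 near a generic state. The answer $s_\pi$ is an analytic function $\Phi_\pi(t,\mu(\pi))$, and (2) follows from (1).

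The map $\Phi_W$ is a submersion, and at fixed $t$ it has rank $kn-g$. Put $q=d(n)-kn+g\ge0$. By Proposition 4.5, this does not depend on $n$. After shrinking the neighborhood, we can restrict $t$ to a $q$-dimensional affine slice $\Theta$ through its base value so that $\Phi_W$ remains a submersion. By (2), every $\Phi_\pi$ then remains a submersion. If $\pi$ has $j\ge n_0$ cells, the kernel of its derivative has dimension $q+kj-d(j)=g$. It is therefore exactly the space given by Proposition 4.8.

We have constructed Bayesian models at the restrictions to $W$ of a dense open set of states on $TW$. For a smaller $W$, embed it in a large space and restrict the models there to questions about $W$. ∎

## 5 DISCUSSION

Theorem 4.1 gives a reason for using several measures that is independent of the usual arguments about imprecision. Among calculi of subquadratic size that satisfy the postulates, there is locally nothing else to use. It also locates the freedom that Grove and Halpern discovered. If states are sets of measures, then the set attached to $(\theta,\mu)$ need not be updated member by member, as Example 1.1 shows. Below quadratic size, that freedom lies in how the underlying measures are interpreted.

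The theorem has limits. Its conclusion is local and omits a nowhere dense set of states; we obtain a conclusion at all states only in Theorem 4.3. The measures may be signed, and $S_{signed}$ shows that this is unavoidable in Corollary 4.2. The dichotomy also needs Q2. If we append $\lfloor n^{3/2}\rfloor$ idle numbers to each probability measure on $n$ worlds, and truncate the list whenever the space shrinks, then all the other hypotheses hold and the size is intermediate.

The most restrictive assumption is analyticity. Lemma 4.6 fails for $S_{poss}$, since the less possible of two merged worlds has no influence on the result. It would be interesting to know whether, under a suitable piecewise-analytic hypothesis, sums and maxima account for all compact calculi. We have also not determined which Lie algebras occur in globally defined calculi.

## A APPENDIX: PROOFS

**Proof of Proposition 4.5:** For $D\subseteq R$ with $|D|=p$ and $|R|=r$, let

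$$\kappa(p,r)=\dim\big((E(Da)+E(R))/E(R)\big).$$

This is nondecreasing in $p$ and nonincreasing in $r$. Let $\kappa(p)$ be its eventual value as $r$ grows.

We first show that $\kappa(p)$ is bounded. By Lemma 4.4 and F3, there is an $r_*$ such that any question with at most $m+1$ cells $A_i$ has its space $E$ contained in $\sum_iE(R_*;A_i)$, where $R_*$ consists of $r_*$ new worlds. Given a question $\pi$ about $Da$ with at most $m$ cells, make $a$ into a cell by itself. The other cells lie in $D$, so

$$E(\pi)\subseteq E(R_*a)+E(R_*D).$$

By F2, the same inclusion holds for $E(Da)$. Thus $\kappa(p)\le d(r_*+1)$.

Let $k$ be the maximum of $\kappa(p)$, and fix $D$ with $\kappa(|D|)=k$. For $n\ge|D|$ we have $d(n+1)-d(n)=\kappa(n,n)\ge k$. So $d(n)-kn$ is eventually nondecreasing.

To bound it above, choose $D'\supseteq D$ so that Lemma 4.4 holds, with $D'$ as the reference set, for all $j\le\max(m,2)$. Then choose $R\supseteq D'$ with $\kappa(|D|,|R|)=\kappa(|D'|,|R|)=k$. This equality gives $E(D'a)\subseteq E(Da)+E(R)$. Put $H(A)=E(D;A)+E(R)$. By F3, for disjoint events outside $R$,

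$$E(D;A_1,\dots,A_j)\subseteq H(A_1)+\dots+H(A_j)\qquad(j\le\max(m,2)).\tag{3}$$

Taking $j=2$ gives $H(A\cup B)\subseteq H(A)+H(B)$, and so $H(A)\subseteq\sum_{w\in A}H(w)$. By (3) and F2, $E(W)\subseteq\sum_{w\in W}H(w)$ for every $W$ disjoint from $R$. Hence $d(n)\le d(|R|)+kn$. The integer sequence $d(n)-kn$ is therefore constant from some $r_0\ge|D|$ on.

Now let $R$ be any set with $|R|\ge r_0$. Each $E(Rw)/E(R)$ has dimension $k$. Its image in $E(RW)/E(RW-w)$ has dimension $\kappa(|R|,|RW|-1)\ge k$, while the spaces for the other worlds map to 0. So the sum is direct. Its dimension is $k|W|$, which is the dimension of $E(RW)/E(R)$. ∎

**Proof of Proposition 4.7:** The argument is a version of Lie's construction of canonical coordinates on a commutative local group. Add a world $o$, and work near a generic state on $TWo$. For each nonempty $A\subseteq Wo$, choose $k$ functions $x_A$ such that $(t,x_A)$ are coordinates for $(T;A)$.

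By Proposition 4.5, $t$ and the $x_w$, $w\in Wo$, are coordinates on $S(TWo)$, and omitting $x_o$ gives coordinates on $S(TW)$. Also, $x_{A\cup B}$ is an analytic function of $(t,x_A,x_B)$ for disjoint $A$ and $B$. By Lemma 4.6, its Jacobians with respect to $x_A$ and $x_B$ are invertible.

Treat $t$ as a parameter. For nonempty $A\subseteq W$, write $x_{A\cup\{o\}}=F_A(x_A,x_o)$ and define

$$\omega_A=(\partial_2F_A)^{-1}(\partial_1F_A)\,dx_A,$$

with $x_o$ set to its base value. This is an $\mathbb R^k$-valued 1-form in $x_A$ alone, with an invertible coefficient matrix. The function $x=x_{W\cup\{o\}}$ depends on $x_o$ and the $x_w$, $w\in A$, only through $x_{A\cup\{o\}}$. By the chain rule,

$$\omega_A=\Big(\frac{\partial x}{\partial x_o}\Big)^{-1}\sum_{w\in A}\frac{\partial x}{\partial x_w}\,dx_w.$$

Hence $\omega_A=\sum_{w\in A}\omega_w$.

For distinct $a,b\in W$, the form $d\omega_{\{a,b\}}=d\omega_a+d\omega_b$ vanishes on any pair of vectors of which one moves only $x_a$ and the other only $x_b$. But it is a form in $x_{\{a,b\}}$, and vectors of either kind move $x_{\{a,b\}}$ in every direction. So it is zero. Since $d\omega_a$ and $d\omega_b$ involve separate variables, both are zero.

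By the Poincaré lemma, $\omega_w=d\mu(w)$ at fixed $t$, for some $\mu(w)$ analytic in $(t,x_w)$. Then $d\mu(A)=\omega_A$ modulo $dt$, so $(t,\mu(A))$ are coordinates for $(T;A)$. The claim for general questions follows from Proposition 4.5 and F3. ∎

We prove Proposition 4.8 using Lemmas A.1–A.3. Fix $T$ with $|T|=r_0$. At a generic state on $TZ$, let $N(Z)$ be the space of tangent vectors annihilated by $E(T)+E(Z)$. For a question $\pi$ whose cells are outside $T$, let $N(\pi)$ be the corresponding space at the answer to $(T;\pi)$. In the coordinates of Proposition 4.7, $N(\pi)$ is the space of variations that Proposition 4.8 describes.

**Lemma A.1:** *There are $g$ and $n_0\ge\max(r_0,2)$ such that $\dim N(Z)=g$ whenever $|Z|\ge n_0$. If, in addition, $\pi$ is a question about $W$ with at least $n_0$ cells, then the natural maps from $N(ZW)$ to $N(Z)$ and to $N(\pi)$ are isomorphisms.*

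**Proof:** If $Z\subseteq Z'$ and $|Z|\ge r_0$, then Proposition 4.5, with reference set $Z$, gives $E(TZ')=E(TZ)+E(Z')$. So $N(Z')\to N(Z)$ is injective. The dimension therefore stabilizes, and from then on these maps are isomorphisms. In particular, $N(ZW)$ and $N(Z;\pi)$ both map isomorphically to $N(Z)$, so $N(ZW)\to N(Z;\pi)$ is an isomorphism. Treating cells as worlds, so is $N(Z;\pi)\to N(\pi)$. ∎

Fix $Z$ with $|Z|=n_0$, and let $|W|\ge 2n_0$. Near each state in a dense open set of generic states on $TZW$, we can apply Proposition 4.7 twice. Reference set $T$ gives $t$ and a measure $\mu$ on $ZW$. Reference set $Z$, applied to the restriction to $ZW$, gives a measure $\mu'$ on $W$. Let $u=(t,(\mu(z))_{z\in Z})$. These are coordinates for $TZ$, and we identify $u$ with the corresponding state on $TZ$.

**Lemma A.2:** *For $v\in N(ZW)$ and $w\in W$,*

$$d\mu(w)(v)=X_v\mu(w)+\beta_w(v),\tag{4}$$

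*where the matrix $X_v$ and the vector $\beta_w(v)$ depend only on $u$ (analytically) and on the image of $v$ in $N(Z)$ (linearly).*

**Proof:** For nonempty $A\subseteq W$, both $(u,\mu(A))$ and $(u,\mu'(A))$ are coordinates for $(TZ;A)$. The second claim holds because $E(TZ;A)=E(TZ)+E(Z;A)$. So $\mu(A)=h_A(u,\mu'(A))$ for some analytic $h_A$, and additivity gives

$$h_{\{a,b\}}(u,y+y')=h_a(u,y)+h_b(u,y').$$

Here $u$, $y$, and $y'$ vary independently. Differentiating in $y$ and in $y'$ gives $\partial_2h_a(u,y)=\partial_2h_b(u,y')$. Hence

$$\mu(w)=L(u)\mu'(w)+\gamma_w(u),$$

with the same invertible $L$ for all $w$. Since $v$ annihilates $d\mu'(w)$, we get (4) with $X_v=dL(v)L^{-1}$ and $\beta_w(v)=d\gamma_w(v)-X_v\gamma_w$. ∎

We next remove the terms $\beta_w$. Call a function *meromorphic* if, near every point, it is a quotient of analytic functions. By Cramer's rule, quantities obtained by solving linear equations in the derivatives of the answer maps are meromorphic, even near states that are not generic. On a connected analytic manifold, a meromorphic function that is constant on a nonempty open set is constant. Consequently, a rank condition on such quantities either holds on a dense open set or fails on one.

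**Lemma A.3:** *Near each state in a dense open subset of $S(TZW)$, there are analytic functions $y_w(u)\in\mathbb R^k$ such that $\beta_w(v)=X_vy_w$ for all $v$.*

**Proof:** We first express the claim without coordinates. Fix $z\in Z$, and let $K$ be the space of tangent vectors to $S(TZ)$ annihilated by $E(TZ-z)$. For a generic state $\sigma$ on $TZa$, define a linear map $e(\sigma):N(Z)\to K$ as follows.

1. Lift $v\in N(Z)$ to the unique $v_0\in N(Za)$.
2. Let $v_1$ be the vector that is annihilated by $E(TZ)$ and agrees with $v_0$ on $E(Ta)$.
3. Let $v_2$ be the vector that is annihilated by $E(TZa-z)$ and agrees with $v_1$ on $E(T;\{z,a\})$.
4. Let $e(\sigma)v$ be the image of $v_2$ under restriction to $TZ$.

The vectors $v_1$ and $v_2$ exist and are unique by Proposition 4.5 and Lemma 4.6. The map $e$ is meromorphic. On the fiber $F_u=\{\sigma:\sigma|TZ=u\}$, it takes values in a fixed vector space. Let $I(\sigma)$ be the image of its derivative along the fiber.

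In our coordinates, $K$ is identified with $\mathbb R^k$ by $d\mu(z)$. The construction just transfers the variation of $\mu(a)$ to $\mu(z)$. So if $\sigma$ is the answer to $(TZ;A)$, where $A\subseteq W$, then (4) gives

$$e(\sigma)v=X_v\mu(A)+\sum_{w\in A}\beta_w(v).\tag{5}$$

Thus $I(\sigma)$ is the space $I_0=\{v\mapsto X_vy:y\in\mathbb R^k\}$. We must show that $e(\sigma)\in I(\sigma)$ on a dense open subset of $S(TZa)$.

Suppose not. Then this condition fails on a dense open set. So for each $n\ge2n_0$, with $|W|=n$, there is a dense open set of states on $TZW$ at which our coordinates exist and $\beta_w\notin I_0$ for every $w\in W$. By the theorems of Sard and Baire, we can choose a regular value $u$ of $S(TZa)\to S(TZ)$ that is the restriction of such a state for every $n$. Then $F_u$ is an analytic manifold. By tameness it has finitely many components, say $\ell$.

Take such a state with $n>2\ell$. For each nonempty $A\subseteq W$, the answer to $(TZ;A)$ is a generic state in $F_u$. Generic states are dense in the component containing it, and $e$ is meromorphic on that component. By (5), the class of $e$ modulo $I_0$ is constant near that answer, and hence on the whole component. It follows that the sums $\sum_{w\in A}\beta_w$ take at most $\ell$ values modulo $I_0$.

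Now choose a linear functional that vanishes on $I_0$ and on no $\beta_w$. It has the same sign on more than $\ell$ of the $\beta_w$. Their partial sums give more than $\ell$ values, a contradiction.

So $\beta_w\in I_0$ on a dense open set. On the dense open part where $\dim I_0$ is locally constant, the $y_w$ can be chosen analytically. ∎

**Proof of Proposition 4.8:** Hold the $\mu(z)$, $z\in Z$, at their base values, so that $u$ depends only on $t$. For $w\in W$, replace $\mu(w)$ by $\mu(w)+y_w$. This shift depends only on $t$, so Proposition 4.7 still holds on $S(TW)$. Since vectors in $N(ZW)$ annihilate $dt$, equation (4) becomes $d\mu(w)(v)=X_v\mu(w)$.

Let $\mathfrak g_t=\{X_v:v\in N(Z)\}$. By Lemma A.1, $v\mapsto X_v\mu(\pi)$ is an isomorphism from $N(Z)$ to $N(\pi)$ whenever $\pi$ has at least $n_0$ cells. So $\dim\mathfrak g_t=g$, the space $N(\pi)$ has the required form, and $X\mapsto X\mu(\pi)$ is injective on $\mathfrak g_t$.

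It remains to show that $\mathfrak g_t$ is closed under commutators. Fix $t$ and $X,X'\in\mathfrak g_t$. The vector fields $X\mu$ and $X'\mu$ on $(\mathbb R^k)^W$ annihilate the coordinates of $s|W$, and therefore so does their bracket. Hence $[X,X']\mu=Y(\mu)\mu$ for some $Y(\mu)\in\mathfrak g_t$. Split $W$ into two parts, each with at least $n_0$ worlds. By injectivity, $Y(\mu)$ is determined by the values of $\mu$ on either part. So it is constant on a product neighborhood, and $[X,X']=Y\in\mathfrak g_t$. ∎

**Proof of Corollary 4.2:** The inequality is eventually strict in case (a), and in case (b) if $k\ge2$. Unboundedness excludes $k=0$. If $k=1$, then $g\le1$, so $d(n)=n+q-g\ge n-1$ for $n\ge n_0$. Equality requires $q=0$ and $g=1$. In that case, the kernel of the derivative of $\Phi_W$ at $\mu$ is the line through $\mu$.

Let $|W|\ge n_1=n_0+1\ge3$. Consider a state $s=\Phi_W(\mu)$ in a Bayesian model, where no nonempty event has $\mu$-measure 0. Such states form a dense open set. Let $\epsilon_w$ be the tangent vector at $s$ obtained by increasing $\mu(w)$ at unit rate. Up to a factor, the only linear relation among these vectors is

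$$\sum_w\mu(w)\epsilon_w=0.\tag{6}$$

In particular, any two of them are independent.

The derivative of updating on $W-w$ has a one-dimensional kernel, spanned by $\epsilon_w$. The derivative of merging $a$ and $b$ has a one-dimensional kernel, spanned by $\epsilon_a-\epsilon_b$. These two conditions determine the family $(\epsilon_w)$ up to a common factor, without reference to the model. By (6), $\Pr_s=\mu/\mu(W)$ depends only on $s$.

The map $s\mapsto\Pr_s$ is a local analytic diffeomorphism, because $\Phi_W$ and $\mu\mapsto\mu/\mu(W)$ are submersions whose derivatives have the same kernel. Finally, a model at $s$ induces a model at $s_\pi$ with measure $\mu(\pi)$. This gives the stated formula. ∎

**Proof of Theorem 4.3:** Let $|W|\ge n_1$, and put $r=\Pr_s(A)/\Pr_s(C)$ and $x=[A:C]_s$. The description of $\Pr_s$ by (6) shows that $r$ is meromorphic on $S(W)$ and is given by a tame function on a dense open set. In a model, $x$ depends only on $(\mu(A),\mu(C))$ and is locally invariant under scaling. So $dr\wedge dx=0$.

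By Q4, $x$ can be taken as one of the coordinates near any state. The derivatives of $r$ in the other coordinates vanish, so $r$ is locally a meromorphic function of $x$. The germ of this function is locally constant along each level set of $x$, and these sets are connected. Hence $r=\varphi(x)$ for a single meromorphic function $\varphi$ on the interval $S([2])$.

The function $\varphi$ does not depend on $W$, $A$, or $C$. To see this, add $n_1$ worlds to $W$. Then apply Corollary 4.2 both to the restriction to $W$ and to a question with $n_1$ cells, the first two of which are $A$ and $C$. Since $\varphi$ is nonzero, meromorphic, and tame, it has finitely many zeros and poles.

By restriction from a large space, the identities

$$\varphi([\{a,b\}:c])=\varphi([a:c])+\varphi([b:c]),\qquad \varphi([a:c])=\varphi([a:b])\,\varphi([b:c])$$

hold on a dense subset of $S(\{a,b,c\})$. Suppose that $\varphi$ has a zero or a pole, and let $x_0$ be the least one. By Q1, some state has $[\{a,b\}:c]=x_0$. By Q4, both $[a:c]$ and $[b:c]$ are then less than $x_0$. Below $x_0$, the function $\varphi$ is finite, nonzero, and of constant sign. So the first identity and continuity show that $\varphi(x_0)$ is finite and nonzero, a contradiction. Thus $\varphi$ is analytic and of constant sign, and the second identity shows that it is positive.

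Now let $W$ be any space and fix $c\in W$. For any state $s$, define $\Pr_s$ by normalizing the weights 1 at $c$ and $\varphi([w:c]_s)$ at $w\ne c$. The equation $\varphi([A:C]_s)=\Pr_s(A)/\Pr_s(C)$ holds on a dense set of states, again by restriction from a large space. By continuity it holds at all states, and it clearly determines $\Pr_s$. By (1), updating and coarsening preserve the answers to corresponding two-cell questions. They therefore preserve the corresponding ratios of probabilities, which proves the last two equations. ∎

## References

Aczél, J. (1966). *Lectures on Functional Equations and Their Applications*. Academic Press.

Arnborg, S. and G. Sjödin (2003). What is the plausibility of probability? Manuscript, KTH, Stockholm.

Chernikov, A., Y. Peterzil, and S. Starchenko (2024). Model-theoretic Elekes–Szabó for stable and o-minimal hypergraphs. *Duke Mathematical Journal 173*.

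Cox, R. T. (1946). Probability, frequency and reasonable expectation. *American Journal of Physics 14*, 1–13.

Grove, A. J. and J. Y. Halpern (1998). Updating sets of probabilities. In *Proc. UAI '98*. arXiv:0906.4332.

Halpern, J. Y. (1999). Cox's theorem revisited. *Journal of Artificial Intelligence Research 11*, 429–435.

Halpern, J. Y. and S. Leung (2012). Weighted sets of probabilities and minimax weighted expected regret. In *Proc. UAI 2012*.

Hardy, L. (2001). Quantum theory from five reasonable axioms. arXiv:quant-ph/0101012.

Hrushovski, E. (1986). *Contributions to Stable Model Theory*. Ph.D. thesis, University of California, Berkeley.

Rovinsky, M. (2022). Partial fraction decompositions, and semilinear representations of infinite symmetric groups. arXiv:2205.15144.

Segal, G. (1974). Categories and cohomology theories. *Topology 13*, 293–312.

Shafer, G. (1976). *A Mathematical Theory of Evidence*. Princeton University Press.

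Surace, J. (2026). Reconstruction of finite quasi-probability and probability from principles: the role of syntactic locality. arXiv:2602.12334.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van Fraassen, B. C. (1987). Symmetries of personal probability kinematics. In N. Rescher (Ed.), *Scientific Inquiry in Philosophical Perspective*, pp. 183–223. University Press of America.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society 9*, 1051–1094.
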